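# THE LOCAL COMPLEXITY OF NONLINEAR OPTIMAL CONTROL WITH FIRST-ORDER STATE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the cost, in exact real arithmetic, of solving a state constrained nonlinear optimal control problem whose data lie near those of a reference problem that satisfies the uniform independence and coercivity conditions. Nothing is assumed about the junction points or about strict complementarity. Suppose that the dynamics and the cost have $r+1$ derivatives and the constraints have $r+2$, where $r\ge2$. Then the control and the multiplier can be computed to accuracy $\varepsilon$ in $L^2$, and the state and the costate in $H^1$, with $O(\varepsilon^{-1/r})$ operations. Here an evaluation of the data, or a root of a polynomial of bounded degree, counts as one operation. If the reference solution is not constant, no deterministic algorithm has a better order, whether or not any constraint is active. For uniformly analytic data, accuracy $\varepsilon$ in $L^\infty$ is attained with a number of evaluations, arithmetic operations, and comparisons that is polynomial in $\log(1/\varepsilon)$.

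**Key words.** optimal control, state constraints, complexity, adaptive algorithm, free knots, Lipschitzian stability

**AMS subject classifications.** 49M05, 49K40, 65Y20, 41A15

## 1. Introduction

This paper concerns the amount of work needed to solve the control problem

$$
\begin{aligned}
&\text{minimize }\int_0^1\varphi(x(t),u(t))\,dt\\
&\text{subject to }\ \dot x(t)=f(x(t),u(t))\ \text{ a.e.},\quad x(0)=x^0,\\
&\qquad\qquad\quad g(x(t))\le0\ \text{ on }[0,1],\quad u\in L^\infty,\ x\in W^{1,\infty},
\end{aligned}\tag{1}
$$

where $x(t)\in\mathbf R^n$, $u(t)\in\mathbf R^m$, and $g$ has $k$ components. We regard the triple $p=(f,g,\varphi)$ as a parameter. Time-dependent data are covered by making $t$ a component of the state.

The norm and inner product of $L^2$ are written $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, the norm of $L^\infty$ is $\|\cdot\|_\infty$, and $|\cdot|$ is the Euclidean norm. We write $S(N,d)$ for the vector-valued piecewise polynomials on $[0,1]$ with at most $N$ pieces and degree at most $d$. Their knots are arbitrary, and continuity is not required. The letter $c$ stands for positive constants that depend neither on $p$ nor on the required accuracy.

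With $w=(x,\psi,u,\nu)$ and

$$H_p(w)=\varphi(x,u)+\psi^{\mathsf T}f(x,u)-\nu^{\mathsf T}\nabla g(x)f(x,u),$$

the first-order conditions for (1) are

$$\dot x=\nabla_\psi H_p(w),\quad x(0)=x^0,\qquad\dot\psi=-\nabla_xH_p(w),\quad\psi(1)=0,\qquad\nabla_uH_p(w)=0,\tag{2}$$

$$z\le0,\quad\dot\nu\ge0,\quad z^{\mathsf T}\dot\nu=0\ \text{ a.e.},\qquad\nu(1)\le0,\quad z(1)^{\mathsf T}\nu(1)=0,\tag{3}$$

where $z=g(x)$. Note that $\dot z=-\nabla_\nu H_p(w)$.

Let $(x_*,u_*)$ be a local minimizer for a reference parameter $p_*$, and let $w_*=(x_*,\psi_*,u_*,\nu_*)$ solve (2)–(3). Fix a compact neighborhood $\Delta$ of the range of $(x_*,u_*)$. Let $|p|_j$ be the largest absolute value on $\Delta$ of the partial derivatives of $f$ and $\varphi$ of order at most $j+1$ and of $g$ of order at most $j+2$. Our assumptions are those of Dontchev and Hager [11], with the order of differentiability made explicit.

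**Smoothness of order $r$.** The functions $\dot x_*$, $\dot\psi_*$, $u_*$, and $\nu_*$ are Lipschitz continuous. For an integer $r\ge2$, the functions $f_*$ and $\varphi_*$ are $C^{r+1}$ and $g_*$ is $C^{r+2}$ near $\Delta$.

Put $A=\nabla_xf_*(x_*,u_*)$, $B=\nabla_uf_*(x_*,u_*)$, $K=\nabla g_*(x_*)$, $z_*=g_*(x_*)$, and $W=\nabla^2H_*(w_*)$. The $xx$, $xu$, and $uu$ blocks of $W$ are called $Q$, $M$, and $R$.

**Uniform independence.** We have $z_*(0)<0$. For each $t$, the rows $K_i(t)B(t)$ for which $z_{*i}(t)=0$ are linearly independent, uniformly in $t$.

**Coercivity.** For some $\alpha>0$,

$$\langle x,Qx\rangle+2\langle x,Mu\rangle+\langle u,Ru\rangle\ge\alpha\|u\|^2\quad\text{whenever } u\in L^2,\ \dot x=Ax+Bu,\ x(0)=0.$$

We consider two classes of problems, with data as smooth as those of $p_*$:

$$
\begin{aligned}
\mathcal P_r(\gamma,\delta)&=\{p:\ |p-p_*|_1\le\delta,\ \ |p-p_*|_r\le\gamma\},\\
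\mathcal P_\omega(\gamma,\delta)&=\{p:\ |p-p_*|_1\le\delta,\ \ |p|_j\le\gamma^{j+1}j!\ \text{ for all }j\ge0\}.
\end{aligned}
$$

Theorem 1.1 of [11], applied to either class with the metric $|\cdot|_1$, gives the following. There is a constant $\mu\ge1$ such that, for $\delta$ small, each $p$ in the class has a distinguished solution $w_p$ of (2)–(3). It is the only solution near $w_*$ that obeys the Lipschitz bound of that theorem, and $(x_p,u_p)$ is a local minimizer of (1). Moreover,

$$w_p\text{ and }(\dot x_p,\dot\psi_p)\text{ have Lipschitz constant }\mu,\qquad\|w_p-w_*\|_\infty\le c\,\delta^{2/3}.\tag{4}$$

These assumptions place no restriction on the shape of the contact set. For example, take $\dot x_1=1$, $\dot x_2=u$, $x^0=0$, $\varphi=u^2/2$, and $g=x_2-a(x_1)$, where $a\ge0$ is smooth and $a(0)>0$. The contact set is the zero set of $a$, which can be any compact subset of $(0,1]$. Even in the analytic class, the number of junctions need not be bounded. At a junction, $\dot u_p$ usually jumps, however smooth the data are.

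We want to compute $w_p$, with the error measured in one of the norms

$$\|w\|_{[q]}=\|x\|_{W^{1,q}}+\|\psi\|_{W^{1,q}}+\|u\|_{L^q}+\|\nu\|_{L^q},\qquad q=2,\infty.$$

An *algorithm* works with exact real numbers. It may store finitely many constants that depend on the class, but not on $p$ or on the accuracy. Ours stores a rough starting guess, a fixed preconditioner, a few intervals, and a few scalars. It learns about $p$ only through *evaluations*, each of which returns the data and their derivatives at one point; ours uses only $\nabla H_p$ and $g(x^0)$. An evaluation, an arithmetic operation, and a comparison each have unit cost. A *root extraction* finds the real roots of a univariate polynomial whose degree is bounded independently of $p$ and of the accuracy. When allowed, it also has unit cost.

**THEOREM 1.1.** *Suppose that smoothness of order $r$, uniform independence, and coercivity hold, and let $\gamma>0$. There exist $\delta>0$ and an algorithm which, for every $p\in\mathcal P_r(\gamma,\delta)$ and $\varepsilon\in(0,1/2)$, computes a piecewise polynomial $w$ with*

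$$\|w-w_p\|_{[2]}\le\varepsilon$$

*at a cost of at most $c\,\varepsilon^{-1/r}$, root extractions being allowed. Without root extractions, $c\,\varepsilon^{-1/r}$ evaluations and $c\,\varepsilon^{-1/r}\log^2(1/\varepsilon)$ other operations suffice. The same statements hold for the norm $\|\cdot\|_{[\infty]}$, with $1/r$ replaced by $3/(2r)$.*

**THEOREM 1.2.** *In the setting of Theorem 1.1, suppose that $(x_*,u_*)$ is not constant. A deterministic algorithm that attains $\|w-w_p\|_{[2]}\le\varepsilon$ for all $p\in\mathcal P_r(\gamma,\delta)$ makes at least $c^{-1}\varepsilon^{-1/r}-1$ evaluations for some $p$ in this class.*

Theorem 1.2 applies in particular when no constraint is ever active. Thus, under our assumptions, state constraints do not change the order of complexity in the norm $\|\cdot\|_{[2]}$: the error attainable with $N$ operations is of order $N^{-r}$. For comparison, the error estimate of [12] for Euler's method with $N$ mesh points is $O(N^{-1})$, before any account is taken of the cost of solving the discrete problem.

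For analytic data, the cost is polynomial in the number of correct digits.

**THEOREM 1.3.** *Suppose that smoothness, uniform independence, and coercivity hold, and that $|p_*|_j\le\gamma^{j+1}j!$ for all $j$. There exist $\delta>0$ and an algorithm without root extractions which, for every $p\in\mathcal P_\omega(\gamma,\delta)$ and $\varepsilon\in(0,1/2)$, computes a piecewise polynomial $w$ with $\|w-w_p\|_{[\infty]}\le\varepsilon$ at a cost of at most*

$$c\,\bigl(\log(1/\varepsilon)\bigr)^{k+a_0},$$

*where $a_0$ is an absolute constant.*

In sections 2 and 3 we bound the number of junctions that matter at a given accuracy. In section 4 we represent $w_p$ as the fixed point of a contraction built from integrations and planar convex hulls. Section 5 shows how to run this iteration on piecewise polynomials in linear time and proves Theorems 1.1 and 1.3. Theorem 1.2 is proved in section 6, and earlier work is discussed in section 7.

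## 2. A counting principle for complementarity systems

Differentiation of (2)–(3) will lead to a system $\dot v=b+G\lambda$, $v_i\lambda_i=0$. The first lemma limits how often the direction of $b$ can change. The second describes the system while that direction is nearly fixed. Throughout this section, $I$ is a compact interval.

**LEMMA 2.1.** *Let $I$ have length at most $h$, let $J_0,\dots,J_{r-2}:I\to\mathbf R^l$ be Lipschitz continuous, and put $J_{r-1}=0$. Suppose that for some $C,\zeta>0$,*

$$\sum_{j=0}^{r-2}|h\dot J_j-J_{j+1}|\le C(|J_0|+\zeta)\quad\text{a.e.}\tag{5}$$

*Let $0<\eta<1$. Then $I$ can be divided into at most $c(C,\eta)\,r$ intervals, on each of which one of the following holds:*

- *$|J_0|\le\zeta$ throughout;*
- *$J_0$ has no zero, and $J_0/|J_0|$ stays within $\eta$ of its value at one point.*

*Proof.* Fix a unit vector $e\in\mathbf R^l$. For $0\le j\le r-1$, define the vector with $r+1$ blocks

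$$V_j=(J_j,J_{j-1},\dots,J_0,\zeta e,0,\dots,0).$$

The nonzero blocks of $h\dot V_j-V_{j+1}$ are among $h\dot J_i-J_{i+1}$ for $i\le j$, $-J_0$, and $-\zeta e$. With $C'=2(C+1)$, it follows from (5) that

$$|h\dot V_j-V_{j+1}|\le C'|V_j|,\qquad0\le j\le r-2.\tag{6}$$

Let $L_j$ be the length of the spherical curve $\omega_j=V_j/|V_j|$. Since $|V_{r-1}|=|V_{r-2}|$, (6) gives $L_{r-2}\le C'+1$.

Let $\vartheta_j\in[0,\pi]$ be the angle between $\omega_j$ and $\omega_{j+1}$; it is a Lipschitz function of $t$. By (6), $\dot\omega_j=d_j+e_j$, where $|e_j|\le C'/h$ and $d_j$ is the component of $V_{j+1}/(h|V_j|)$ orthogonal to $\omega_j$. When $0<\vartheta_j<\pi$, the vector $d_j$ points along the shortest arc from $\omega_j$ to $\omega_{j+1}$. Hence

$$\dot\vartheta_j\le|\dot\omega_{j+1}|-|d_j|+|e_j|\le|\dot\omega_{j+1}|-|\dot\omega_j|+2C'/h.\tag{7}$$

On the set where $\vartheta_j\in\{0,\pi\}$, we have $d_j=0$ and $\dot\vartheta_j=0$ a.e., so (7) holds there too. Integration gives $L_j\le L_{j+1}+\pi+2C'$. Therefore $L_0\le r(\pi+2C')$.

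Divide $I$ into at most $1+3L_0/\eta$ intervals on which $\omega_0$ has length at most $\eta/3$. Suppose that $|J_0|>\zeta$ at some point of one of them. At that point the first block of $\omega_0$ has norm greater than $1/\sqrt2$. This block therefore has no zero on the interval, and its direction moves by at most $2\sqrt2\,\eta/3<\eta$. □

**LEMMA 2.2.** *Let $v:I\to\mathbf R^l$ be Lipschitz continuous, let $\lambda$ be measurable, and let $b$ and $G$ be continuous. Suppose that $G(t)$ is symmetric with eigenvalues in $[\alpha,1/\alpha]$, and that*

$$\dot v=b+G\lambda,\qquad v_i\lambda_i=0\ \text{ for every }i,\quad\text{a.e. on }I.\tag{8}$$

*Then $|\lambda|\le|b|/\alpha$ a.e.*

*Moreover, there exist $\eta\in(0,1)$ and $N_0$, depending only on $\alpha$ and $l$, with the following property. If $b$ has no zero, and both $G$ and $b/|b|$ stay within $\eta$ of their values at one point, then $I$ can be divided into at most $N_0$ intervals such that, in the interior of each, some component of $v$ either has no zero or vanishes identically.*

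*Proof.* Since $\dot v_i=0$ a.e. on $\{v_i=0\}$, we have $\lambda^{\mathsf T}\dot v=0$ a.e. Thus $\alpha|\lambda|^2\le-\lambda^{\mathsf T}b$, which proves the first assertion.

For the second, fix a matrix $G_0$ of the stated kind and a unit vector $e$. We find $\eta$ and $N_0$, depending on $(G_0,e)$, that work under the hypothesis $|G-G_0|\le\eta$, $|b/|b|-e|\le\eta$. This is enough, because finitely many of the corresponding neighborhoods of radius $\eta/2$ cover the compact set of all pairs $(G_0,e)$.

Give $\mathbf R^l$ the inner product $(a,a')_0=a^{\mathsf T}G_0^{-1}a'$ and the associated norm $|\cdot|_0$. For an index set $T$, let $P_T$ be the orthogonal projection onto the vectors supported in $T$. For almost every $t$, with $T$ the support of $v(t)$, we have $P_T\dot v=\dot v$ and $\lambda_T=0$. The latter gives $P_TG_0\lambda=0$. Applying $P_T$ to (8), we obtain

$$\dot v=|b|\,(P_Te+\xi),\qquad|\xi|_0\le c\eta.\tag{9}$$

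Let $T_0\ne\emptyset$ be the support of $G_0^{-1}e$. Then $P_Te\ne0$ exactly when $T$ meets $T_0$. Let $m_0$ be the smallest nonzero value of $|P_Te|_0$.

The function $(e,v)_0$ vanishes where $v_{T_0}=0$. By (9), for $\eta$ small, its derivative is at least $|b|m_0^2/2>0$ a.e. on the set where $v_{T_0}\ne0$. This set therefore has no component whose two endpoints are zeros of $v_{T_0}$. Hence the zero set of $v_{T_0}$ is an interval, possibly empty, and on it a component of $v$ vanishes identically. It remains to treat at most two intervals on which $v_{T_0}$ has no zero.

On such an interval, put $\omega=v/|v|_0$ and $\vartheta=(e,\omega)_0$. By (9), $\dot\omega$ is a positive multiple of $d+\xi'$, where $d=P_Te-\vartheta\omega$ and $|\xi'|_0\le c\eta$. Since $\dot\omega$ is supported in $T$ and orthogonal to $\omega$,

$$\dot\vartheta=(d,\dot\omega)_0\ge(|d|_0-2|\xi'|_0)\,|\dot\omega|_0.$$

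Let $Z$ be the finite set of all vectors $\pm P_Te/|P_Te|_0$ with $T\cap T_0\ne\emptyset$. The number $|d|_0$ is $|P_Te|_0$ times the sine of the angle between $\omega$ and $P_Te$, so it is at least $\frac12m_0\operatorname{dist}(\omega,Z)$. Hence, with $\beta$ a constant multiple of $\eta$,

$$\dot\vartheta\ge\tfrac12m_0\bigl(\operatorname{dist}(\omega,Z)-\beta\bigr)|\dot\omega|_0.\tag{10}$$

We draw two conclusions from (10). First, let $\Theta$ be the set of real numbers within $\beta|e|_0$ of some $(e,\bar\omega)_0$ with $\bar\omega\in Z$. Its measure is at most $c\eta$, and $\dot\vartheta\ge0$ a.e. where $\vartheta\notin\Theta$. For $s<t$, a change of variables gives

$$\vartheta(t)-\vartheta(s)\ge\int_s^t\mathbf 1_\Theta(\vartheta)\,\dot\vartheta\ge-c\eta.\tag{11}$$

Second, choose $d_0>0$ such that, on each closed $|\cdot|_0$-ball of radius $d_0$ centered on the unit sphere of $|\cdot|_0$, some coordinate has no zero. Suppose that $s<t$ and $|\omega(t)-\omega(s)|_0=d_0$. The numbers $|\bar\omega-\omega(s)|_0$, $\bar\omega\in Z$, avoid an open subinterval of $[0,d_0]$ of length $3a$, where $a=d_0/(3\#Z+3)$. During some part of $[s,t]$, the function $|\omega(\cdot)-\omega(s)|_0$ crosses the middle third of that subinterval without leaving it. During this time, $\operatorname{dist}(\omega,Z)\ge a$ and $\omega$ travels a distance of at least $a$. We use (10) on this part of $[s,t]$ and (11) before and after it. For $\eta$ small, the result is

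$$\vartheta(t)-\vartheta(s)\ge\tfrac12m_0(a-\beta)a-2c\eta\ge\tfrac14m_0a^2.$$

Now start at an interior point of the interval and proceed in both directions. Make a cut whenever $\omega$ first reaches distance $d_0$ from its value at the preceding cut. Since $|\vartheta|\le|e|_0$, there are at most $1+8|e|_0/(m_0a^2)$ cuts. On each resulting interval, some component of $v$ has no zero. □

## 3. Approximation with free knots

From now on we treat two cases together. In the *smooth case*, $p\in\mathcal P_r(\gamma,\delta)$ and $r$ is fixed. In the *analytic case*, $p\in\mathcal P_\omega(\gamma,\delta)$, $r\ge2$ is an arbitrary integer, and all constants are independent of $r$. Given $\Lambda$, we call the pair $(r,h)$ *admissible* if $1/h$ is a positive integer and $\Lambda rh\le1/2$.

By continuity and compactness, there is $a>0$ such that $z_*(0)<-2a$ and the rows $K_i(t)B(t)$ with $z_{*i}(t)\ge-2a$ are uniformly independent. For each $i$, fix a finite union $E_i$ of closed intervals with dyadic endpoints such that

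$$\{t:z_{*i}(t)\ge-a\}\subset E_i\subset\{t:z_{*i}(t)\ge-2a\}.$$

Then $0\notin E_i$. By (4), for $\delta$ small, the $i$th constraint is inactive along $w_p$ outside $E_i$. We also recall from [11, Lemma 3.7] that coercivity makes $R(t)$ uniformly positive definite.

**THEOREM 3.1.** *Under the hypotheses of Theorem 1.1 or Theorem 1.3, and for $\delta$ small, there exist integers $c_0$ and $\Lambda_0$ with the following property. If $\Lambda\ge\Lambda_0$ and $(r,h)$ is admissible, then for each $p$ in the class there is $s\in S(c_0r^k/h,\,r-1)$ such that*

$$\|w_p-s\|_\infty\le c_0(\Lambda rh)^r.$$

*Proof.* It suffices to prove the assertion for one large value of $\Lambda$. We drop the subscript $p$ and put $v=\dot z=-\nabla_\nu H(w)$ and $\lambda=\dot\nu$. The function $v$ is Lipschitz continuous. By (3), and because $v_i=0$ a.e. on $\{z_i=0\}$, we have $v_i\lambda_i=0$ a.e.

Cut $[0,1]$ at the endpoints of the intervals that make up the $E_i$. Inside each resulting interval, the set $U=\{i:t\in E_i\}$ is constant, and $\lambda_i=0$ for $i\notin U$. Differentiation of $\nabla_uH(w)=0$ gives

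$$\dot u=-(\nabla_{uu}H)^{-1}\bigl(\nabla_{ux}H\,\nabla_\psi H-\nabla_{u\psi}H\,\nabla_xH+\nabla_{u\nu}H\,\lambda\bigr).$$

Together with (2) and $\nabla_{\nu\nu}H=0$, this yields a system

$$\dot w=X(w)+Y(w)\lambda_U,\qquad\dot v_U=b(w)+G(w)\lambda_U.\tag{12}$$

Here $G$ is the principal submatrix of $\nabla_{\nu u}H(\nabla_{uu}H)^{-1}\nabla_{u\nu}H$ indexed by $U$. At the reference solution, it is the corresponding submatrix of $KBR^{-1}(KB)^{\mathsf T}$. After decreasing $\alpha$ and $\delta$, its eigenvalues lie in $[\alpha,1/\alpha]$ in a fixed neighborhood of this part of the trajectory.

On a subinterval, an index $i$ can be removed from $U$ in either of two situations.

- If $v_i$ has no zero in the interior, then $\lambda_i=0$ a.e. We delete $\lambda_i$ and the equation for $\dot v_i$.
- If $v_i$ vanishes identically, we solve $\dot v_i=0$ for $\lambda_i$ and substitute in the other equations.

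Both operations give a system of the form (12), with $G$ replaced by a principal submatrix or by a Schur complement. Both preserve the eigenvalue bounds.

Only boundedly many systems arise in this way. Their coefficients are rational functions of $\nabla H$ and $\nabla^2H$, with denominators bounded away from zero. Regard $X$ as the differential operator $X\chi=(\nabla\chi)X$, and let $\iota$ be the identity map. For $\Lambda$ large, we have along the trajectory

$$|X^j\chi|+|\nabla X^{j-1}\chi|\le(\Lambda r)^j\qquad\begin{cases}1\le j\le r-1&\text{if }\chi=b,\\1\le j\le r&\text{if }\chi=\iota.\end{cases}\tag{13}$$

In the smooth case, this holds because $X$ and $b$ are bounded in $C^{r-1}$. In the analytic case, $X$ and $b$ extend holomorphically, with a uniform bound, to complex balls of a fixed radius about the points of the trajectory. Applying Cauchy's estimate $j$ times, and giving up the fraction $1/(2j)$ of this radius each time, bounds the left side of (13) by $(cj)^j$.

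Put $\zeta=(\Lambda rh)^{r-1}$. Refine the partition to one with at most $c/h$ intervals, each of length at most $h$. Call an interval, with its system (12), *terminal* if $U$ is empty or if $|b(w)|\le\zeta$ throughout it.

On an interval that is not terminal, define $J_j=h^j(X^jb)(w)$ for $0\le j\le r-2$. By (12), (13), and the bound $|\lambda_U|\le|J_0|/\alpha$ of Lemma 2.2,

$$|h\dot J_j-h^{j+1}(X^{j+1}b)(w)|\le c(\Lambda rh)^{j+1}|J_0|\le c\,2^{-j}|J_0|.$$

Also, $|h^{r-1}X^{r-1}b|\le\zeta$. Hence (5) holds, with $C$ independent of $r$ in the analytic case.

Take $\eta$ from Lemma 2.2. For $\Lambda$ large, $G(w(t))$ varies by less than $\eta$ over a time $h$. Lemma 2.1, followed by Lemma 2.2, divides the interval into at most $cr$ parts, each of which is terminal or permits the removal of an index. After at most $k$ repetitions, $[0,1]$ is divided into at most $cr^k/h$ terminal intervals.

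On a terminal interval, $|\dot w-X(w)|\le c\zeta$. The functions $I_j=(X^j\iota)(w)$ therefore satisfy $|\dot I_j-I_{j+1}|\le c(\Lambda r)^{j+1}\zeta$ for $j<r$. Let $t_0$ be the left endpoint. Integrating the derivative with respect to $t'$ of $\sum_{j<r}I_j(t')(t-t')^j/j!$ over $[t_0,t]$, we find

$$\Bigl|w(t)-\sum_{j<r}I_j(t_0)\frac{(t-t_0)^j}{j!}\Bigr|\le(\Lambda rh)^r+c\zeta\sum_{j<r}(\Lambda rh)^{j+1}\le c(\Lambda rh)^r.$$

These polynomials form the required $s$. □

## 4. A contraction in $L^2$

The knots in Theorem 3.1 depend on the unknown solution. The iteration constructed in this section will produce suitable knots without a search over arc sequences. We first express (3) as a fixed point equation.

Let $\tau>0$; its value is chosen in Lemma 4.3. Given $q\in L^\infty([0,1];\mathbf R^k)$, put

$$O_i(t)=\int_0^tq_i-\tau g_i(x^0).$$

Form the lower convex hull of the origin and the graph of $O_i$ over $E_i$. Follow this hull from the origin to its lowest point, and then continue horizontally to $t=1$. Call the resulting function $V_i$. Since $0\notin E_i$, it is Lipschitz continuous, with constant at most $c(1+\|q\|_\infty)$. It has the following properties.

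- **(V1)** $V_i$ is convex and nonincreasing, $V_i(0)=0$, and $V_i\le O_i$ on $E_i$.
- **(V2)** Let $Z_i=\{t\in E_i:V_i(t)=O_i(t)\}$. Then $V_i$ is affine on each component of $[0,1]\setminus Z_i$, and constant on the component containing 1, if there is one.

These properties characterize $V_i$ among continuous functions. Indeed, any other function satisfying (V1) lies below $V_i$ on $Z_i\cup\{0\}$, and hence, by (V2), everywhere. We define $\Pi(q)=\dot V$.

Let $\mathcal V$ be the closed subspace of those $\nu\in L^2$ for which each $\nu_i$ is constant on every component of $[0,1]\setminus E_i$, and zero on the component containing 1, if there is one. Let $P$ be the orthogonal projection onto $\mathcal V$.

**LEMMA 4.1.** *We have $\nu_p=\Pi\bigl(\nu_p+\tau\nabla_\nu H_p(w_p)\bigr)$. For all $q,q'\in L^\infty$,*

$$\|\Pi(q)-\Pi(q')\|\le\|P(q-q')\|.$$

*Proof.* For $q=\nu_p-\tau\dot z_p$, we have $O(t)=\int_0^t\nu_p-\tau z_p(t)$. The zeros of $z_{p,i}$ lie in $E_i$. By (3), the function $\int_0^t\nu_p$ therefore satisfies (V1) and (V2). This proves the first assertion.

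For the second, fix a component and omit its index. Write $\nu=\Pi(q)$ and $d=O-V$, and use primes for the objects belonging to $q'$. The measure $d\nu$ on $(0,1)$ is nonnegative and is carried by $Z$, where $d=0$ and $d'\ge0$. Also, $\nu(1-)\le0$, with equality unless $1\in Z$. The same facts hold with primed and unprimed objects exchanged. Since $d(0)=d'(0)$, integration by parts gives

$$\langle\nu-\nu',\dot d-\dot d'\rangle=-\nu(1-)d'(1)-\nu'(1-)d(1)+\int d'(t)\,d\nu(t)+\int d(t)\,d\nu'(t)\ge0.$$

Thus $\|\nu-\nu'\|^2\le\langle\nu-\nu',q-q'\rangle$. We sum over the components and observe that $\Pi$ takes its values in $\mathcal V$, by (V2). □

For $u\in L^2$, let $x$ solve $\dot x=Ax+Bu$, $x(0)=0$, and define

$$\mathcal Cu=\frac d{dt}(Kx)=Cx+Du,\qquad C=\dot K+KA,\quad D=KB.$$

The $\nu x$ and $\nu u$ blocks of $W$ are $-C$ and $-D$. Let $\mathcal R$ be the bounded self-adjoint operator for which $\langle\mathcal Ru,u\rangle$ is the left side of the coercivity inequality.

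**LEMMA 4.2.** *There is a constant $c$ such that $\|\nu\|\le c\|\mathcal C^*\nu\|$ for all $\nu\in\mathcal V$.*

*Proof.* Since the $E_i$ are closed, omit 0, and satisfy uniform independence, [11, Lemma 3.6] gives the following. For every $d\in W^{1,\infty}$, there is a control $u$ with $\|u\|\le c\|d\|_{H^1}$ whose state, defined as above, satisfies $K_ix=d_i$ on $E_i$ for each $i$.

By density, we may assume that $\nu\in\mathcal V$ is bounded. Take $d(t)=\int_0^t\nu$. The function $K_ix-d_i$ vanishes on $E_i\cup\{0\}$, so its derivative is orthogonal to $\nu_i$, by the definition of $\mathcal V$. Consequently,

$$\|\nu\|^2=\langle\nu,\mathcal Cu\rangle\le c\|\mathcal C^*\nu\|\,\|\nu\|.\qquad\square$$

Call a linear operator *elementary* if it is obtained by finitely many sums and products from the integrations $\int_0^t$ and $\int_t^1$ and from multiplications by matrix-valued step functions. Such an operator is bounded on $L^2$ and on $L^\infty$. It maps $S(N,d)$ into $S(N+c,d+c)$, at a cost of at most $cN(d+1)$.

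Write $w=(y,\nu)$, where $y=(x,\psi,u)$. Let $F=(F_x,F_\psi,F_u,F_\nu)$ be an approximation to $\nabla H_p(w)$. The residual of (2) is

$$e=\Bigl(x-x^0-\int_0^tF_\psi,\ \ \psi-\int_t^1F_x,\ \ F_u\Bigr),$$

and one step of our iteration is

$$y^+=y-\Gamma_1e,\qquad\nu^+=\Pi(\nu+\tau F_\nu-\Gamma_2e).\tag{14}$$

We use the weighted norm $\|w\|_\sigma^2=\sigma^2\|y\|^2+\|\nu\|^2$.

**LEMMA 4.3.** *There exist $\tau>0$, $\sigma,\theta\in(0,1)$, and elementary operators $\Gamma_1,\Gamma_2$, all independent of $p$, such that for all bounded $w$ and $F$,*

$$\|w^+-w_p\|_\sigma\le\theta\|w-w_p\|_\sigma+c\,\|F-\nabla H_p(w_p)-W(w-w_p)\|.\tag{15}$$

*Proof.* For $w=w_p$ and $F=\nabla H_p(w_p)$, we have $e=0$ and, by Lemma 4.1, $w^+=w_p$. In general, put $\tilde w=w-w_p$ and write $F=\nabla H_p(w_p)+W\tilde w+\xi$. Let $\tilde y^+=y^+-y_p$, and let $\tilde q$ be the resulting change in the argument of $\Pi$. By Lemma 4.1,

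$$\|w^+-w_p\|_\sigma\le\|(\tilde y^+,P\tilde q)\|_\sigma.$$

The pair $(\tilde y^+,P\tilde q)$ is a bounded linear function of $(\tilde w,\xi)$, and this function depends continuously, in operator norm, on $(\Gamma_1,\Gamma_2)$. Let $\mathfrak A$ be the closure of the elementary operators in the $L^2$ operator norm. It is enough to find $\Gamma_1,\Gamma_2\in\mathfrak A$ for which, when $\xi=0$, the map $\tilde w\mapsto(\tilde y^+,P\tilde q)$ has norm less than 1.

When $\xi=0$, the residual is

$$e=\mathcal L_1\tilde y+\mathcal L_2\tilde\nu=\begin{pmatrix}\tilde x-\int_0^t(A\tilde x+B\tilde u)\\[2pt]\tilde\psi-\int_t^1(Q\tilde x+A^{\mathsf T}\tilde\psi+M\tilde u-C^{\mathsf T}\tilde\nu)\\[2pt]M^{\mathsf T}\tilde x+B^{\mathsf T}\tilde\psi+R\tilde u-D^{\mathsf T}\tilde\nu\end{pmatrix}.$$

The first two rows are Volterra equations for $\tilde x$ and $\tilde\psi$. When these rows vanish, an integration by parts shows that the third row equals $\mathcal R\tilde u-\mathcal C^*\tilde\nu$. Since $\mathcal R$ is invertible, block elimination shows that $\mathcal L_1$ is invertible.

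The class $\mathfrak A$ is closed under sums and products, and it contains the multiplications by continuous matrices. It contains the inverses of the two Volterra operators, since their Neumann series converge in norm. Hence it contains $\mathcal R$. It also contains $\mathcal R^{-1}=a\sum_{j\ge0}(1-a\mathcal R)^j$, where $a=1/\|\mathcal R\|$. Thus $\mathcal L_1^{-1}\in\mathfrak A$.

Take $\Gamma_1=\mathcal L_1^{-1}$ and $\Gamma_2=\tau W_{\nu y}\mathcal L_1^{-1}$. Then $\tilde y^+=-\mathcal L_1^{-1}\mathcal L_2\tilde\nu$, and its control component is $\mathcal R^{-1}\mathcal C^*\tilde\nu$. Therefore

$$\tilde q=\tilde\nu+\tau W_{\nu y}\tilde y^+=\mathcal T\tilde\nu,\qquad\mathcal T=1-\tau\,\mathcal C\mathcal R^{-1}\mathcal C^*.$$

Choose $\tau$ so small that $0\le\mathcal T\le1$. By Lemma 4.2, there is $\beta\in(0,1)$ such that

$$\|\mathcal T\nu\|^2\le\langle\mathcal T\nu,\nu\rangle\le(1-\beta)\|\nu\|^2\quad\text{for }\nu\in\mathcal V.$$

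Both $P$ and $\mathcal T$ are self-adjoint, so $\|P\mathcal T\|^2=\|\mathcal TP\|^2\le1-\beta$. It follows that

$$\|(\tilde y^+,P\tilde q)\|_\sigma^2\le\bigl(\sigma^2\|\mathcal L_1^{-1}\mathcal L_2\|^2+1-\beta\bigr)\|\tilde\nu\|^2.$$

For $\sigma$ small, the factor on the right is less than 1. □

## 5. The upper bounds

Each cycle of the algorithm samples $\nabla H_p$ (Lemma 5.1), applies (14) (Lemma 5.2), removes superfluous knots (Lemma 5.3), and takes a short moving average (Lemma 5.4). The last operation converts $L^2$ accuracy into the $L^\infty$ proximity that the next sampling requires.

Let $\varepsilon<1/2$ be the current accuracy. We will always have $r\le c\log(1/\varepsilon)$. The functions that occur have at most $c/\varepsilon$ pieces, their degrees and $L^\infty$ norms are at most $cr^2$, and all tolerances $\zeta$ are at least $\varepsilon^2/c$. These bounds are assumed in the statements about cost below.

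We say that a computation has *size $N$* if both of the following hold.

- It can be done without root extractions at a cost of $cNr^{a_1}\log^2(1/\varepsilon)$, where $a_1$ is an absolute constant.
- In the smooth case, it can be done with root extractions at a cost of $cN$.

**LEMMA 5.1.** *For each $\kappa\in(0,1)$ there exists $\rho>0$ such that the following holds for $\delta$ small and $\Lambda$ large. Let $(r,h)$ be admissible, let $w\in S(N,r)$, and suppose that $\|w-w_p\|_\infty\le\rho$. A computation of size $N+1/h$, which makes at most $c(N+1/h)r^6$ evaluations, produces $F\in S(N+1/h,r^2)$ with $\|F\|_\infty\le cr^2$ and*

$$\|F-\nabla H_p(w_p)-W(w-w_p)\|\le4\kappa\|w-w_p\|+3(\Lambda rh)^r.\tag{16}$$

*Proof.* A polynomial $s$ of degree $d$ on $[0,1]$ satisfies the classical inequalities $\|s\|_\infty\le(d+1)\|s\|$ and $\|\dot s\|_\infty\le2d^2\|s\|_\infty$. Let $\|s\|_\circ^2$ be the approximation to $\|s\|^2$ given by the midpoint rule with $8(d+1)^3$ equal cells. Its error is at most $2\|s\|\|\dot s\|_\infty$ times the cell length. Hence

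$$\tfrac12\|s\|^2\le\|s\|_\circ^2\le\tfrac32\|s\|^2.\tag{17}$$

By scaling, (17) holds on any interval. Take $d=r^2$, and let $\mathcal I$ be the least squares projection onto polynomials of degree $d$ with respect to $\|\cdot\|_\circ$. Then $\|\mathcal I\chi\|\le\sqrt2\,\|\chi\|_\circ$ for every function $\chi$.

Add the multiples of $h$ to the knots of $w$. On each resulting interval $I$, put $F=\mathcal I\nabla H_p(w)$. The assertions about the cost and about $\|F\|_\infty$ follow at once.

To prove (16), fix $t_0\in I$ and define $\Phi(\omega)=\nabla H_p(\omega)-W(t_0)\omega$. For $\rho$ and $\delta$ small, $\Phi$ has Lipschitz constant $\kappa$ on the ball of radius $2\rho$ about $w_p(t_0)$. Let $\pi$ be the $L^2(I)$ projection of $w_p$ onto polynomials of degree $r$. Then

$$|\pi(t)-w_p(t_0)|\le(r+1)\mu h\quad\text{on }I.$$

For $\Lambda$ large, the values of $w$, $\pi$, and $w_p$ on $I$ therefore lie in that ball, and $|W(t)-W(t_0)|\le\kappa$ on $I$.

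Since $\mathcal Iw=w$,

$$F-\nabla H_p(w_p)-W(t_0)(w-w_p)=\mathcal I\bigl(\Phi(w)-\Phi(\pi)\bigr)+\bigl(\mathcal I\Phi(\pi)-\Phi(\pi)\bigr)+\bigl(\Phi(\pi)-\Phi(w_p)\bigr).$$

In $L^2(I)$, both $\|w-\pi\|$ and $\|\pi-w_p\|$ are at most $\|w-w_p\|$. By (17), the norms of the first and third terms add up to at most $(\sqrt3+1)\kappa\|w-w_p\|$.

For the second term, compose $\pi$ with the Taylor polynomial of $\Phi$ of degree $r-1$ at $w_p(t_0)$. The result has degree at most $r^2$, and it differs from $\Phi(\pi)$ by at most $(c(r+1)\mu h)^r\le(\Lambda rh)^r$. The second term thus has norm at most $(1+\sqrt2)|I|^{1/2}(\Lambda rh)^r$. Replacing $W(t_0)$ by $W(t)$ and summing the squares over all intervals, we obtain (16). □

**LEMMA 5.2.** *If $q\in S(N,d)$, then a computation of size $N$ produces an element of $S(cN(d+1),d)$ that is within $\zeta$ of $\Pi(q)$ in $L^2$ and has $L^\infty$ norm at most $c(1+\|q\|_\infty)$.*

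*Proof.* Consider one component, and first allow root extractions. Cut $E_i$ at the knots of $q_i$ and at the sign changes of $\dot q_i$. Replace each concave arc of $O_i$ by its chord. Together with the origin, this gives at most $cN(d+1)$ convex arcs, ordered from left to right.

We scan these arcs, keeping on a stack the subarcs that lie on the lower hull of those already seen. For a new arc, find a lower supporting line common to it and to the top of the stack. If its slope is less than the slope with which the hull arrives at the top arc, discard the top arc and repeat. Otherwise, trim the two arcs at the points of support and push the new one.

Each arc is pushed once and discarded at most once, so at most $cN(d+1)$ supporting lines are needed. Each line is described by a bounded number of polynomial conditions of bounded degree. Real quantifier elimination [5] finds it with a bounded number of operations and root extractions. The derivative of the hull equals $q_i$ or a constant on each of its pieces. One more root extraction locates its lowest point, and we obtain $\Pi(q)$ exactly.

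Without root extractions, we apply the same scan to an implicitly represented step function. Let $\bar q$ consist of the averages of $q$ over the cells of a uniform grid of width $2^{-L}$ that contains the endpoints of the $E_i$. Then

$$\|q-\bar q\|\le2^{-L/2}\operatorname{Var}q\le c\,2^{-L/2}N(d+1)\|q\|_\infty\le\zeta/2$$

for some $L\le c\log(1/\varepsilon)$. We locate the cells that contain knots of $q$ by bisection and treat them individually. Between these cells, the averages form a polynomial sequence of degree at most $d$.

The monotone runs of such a sequence are found from its successive differences, starting with the highest. Each difference changes sign at most $d$ times and is monotone wherever the next one keeps its sign, so its sign changes are located by bisection. The convex arcs are now polygons whose vertices can be evaluated on demand. A common supporting line of two of them is found by nested bisection from $O(L^2)$ vertices.

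The scan thus represents $\Pi(\bar q)$ by at most $cN(d+1)$ intervals, on each of which a given component is constant or equal to $\bar q_i$. On intervals of the second kind, replace $\bar q_i$ by $q_i$. By Lemma 4.1, the result is within $2\|q-\bar q\|\le\zeta$ of $\Pi(q)$. □

Repeated use of (14) could multiply the number of pieces at every step. The next lemma prevents this. The coefficient of $\|v-s\|$ in its second inequality is exactly 1, so the contraction (15) is not lost.

**LEMMA 5.3.** *Let $v$ be a piecewise polynomial with $N_1$ pieces, and let $\zeta>0$. One can compute $\hat v\in S(N_2,r-1)$, by a computation of size $N_1+N_2$, such that for every $N$ and every $s\in S(N,r-1)$,*

$$N_2\le N+\frac{\|v-s\|^2}{\zeta^2},\qquad\|\hat v-s\|\le\|v-s\|+\sqrt{2N}\,\zeta.\tag{18}$$

*The same holds with $\|\cdot\|_\sigma$ in place of $\|\cdot\|$.*

*Proof.* Let $\mathcal E(a,b)$ be the squared $L^2(a,b)$ distance from $v$ to the polynomials of degree $r-1$. It is continuous and nondecreasing in $b$. Start with $a=0$. If $\mathcal E(a,1)\le2\zeta^2$, take $[a,1]$ as the last interval. Otherwise, choose $b$ with $\zeta^2\le\mathcal E(a,b)\le2\zeta^2$, take $[a,b]$ as the next interval, and continue from $b$. On each interval, let $\hat v$ be the $L^2$ projection of $v$ onto the polynomials of degree $r-1$.

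At most $N-1$ of the intervals have a knot of $s$ in their interior. Let $\Omega$ be their union. Every other interval, except possibly the last, contributes at least $\zeta^2$ to $\|v-s\|^2$. This proves the first inequality.

For the second, write

$$\hat v-s=\bigl[\mathbf 1_\Omega(v-s)+\mathbf 1_{\Omega^c}(\hat v-s)\bigr]+\mathbf 1_\Omega(\hat v-v).$$

On each interval outside $\Omega$, the function $\hat v-s$ is an orthogonal projection of $v-s$. The bracket therefore has norm at most $\|v-s\|$. The last term has norm at most $\sqrt{2N}\,\zeta$.

As for the cost, first compute the piecewise polynomial primitives of $|v|^2$ and of $t^jv$ for $j<r$. These give $\mathcal E(a,\cdot)$ as an explicit rational function on each piece of $v$. One pass through the knots of $v$ finds the pieces in which the successive endpoints $b$ are to be chosen. Each endpoint is then found by a root extraction, or else by bisection. If $\pi_b$ is the projection of $v$ on $[a,b]$, then

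$$\partial_b\mathcal E(a,b)=|v(b)-\pi_b(b)|^2\le(r+1)^2\|v\|_\infty^2,$$

so $c\log(1/\varepsilon)$ bisection steps suffice. The weighted norm is handled by scaling the components. □

**LEMMA 5.4.** *For $0<\ell\le1/2$, define $(\mathcal M_\ell v)(t)=\ell^{-1}\int_0^\ell v((1-\ell)t+t')\,dt'$. Then $\mathcal M_\ell$ maps $S(N,d)$ into $S(2N,d+1)$ by a computation of size $N$. If $\bar v$ has Lipschitz constant $\mu$, then*

$$\|\mathcal M_\ell v-\bar v\|\le(1-\ell)^{-1/2}\|v-\bar v\|+\mu\ell,\qquad\|\mathcal M_\ell v-\bar v\|_\infty\le\ell^{-1/2}\|v-\bar v\|+\mu\ell.\tag{19}$$

*Proof.* The function $\ell\mathcal M_\ell v$ is the difference of two affine reparametrizations of a primitive of $v$. This gives the first assertion. The averaging window has length $\ell$ and contains $t$, so $\|\mathcal M_\ell\bar v-\bar v\|_\infty\le\mu\ell$. The inequalities of Minkowski and Schwarz, applied to $\mathcal M_\ell(v-\bar v)$, complete the proof. □

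We can now state the algorithm. Put $\bar\theta=(1+\theta)/2$ and $\varepsilon_j=\bar\theta^j\varepsilon_0$. The constants $\kappa,\varepsilon_0\in(0,1/2)$, the integer $\Lambda$, and the step function $w^{(0)}$ are specified in the proof below. For each $j$, choose an admissible pair $(r,h)$ with

$$(\Lambda rh)^r\le\kappa\varepsilon_j.\tag{20}$$

In the smooth case, take for $h$ the largest suitable power of $1/2$. In the analytic case, take $h=1/(2\Lambda r)$ and the least suitable $r\ge2$. Set $N_j=c_0r^k/h$.

**Cycle $j$.**

1. Compute $F$ from $w^{(j)}$ by Lemma 5.1.
2. Compute $w'$ from $(w^{(j)},F)$ by (14), using Lemma 5.2 with $\zeta=\kappa\varepsilon_j$.
3. Compute $w''$ from $w'$ by Lemma 5.3, using the norm $\|\cdot\|_\sigma$ and $\zeta^2=\kappa^2\varepsilon_j^2/N_j$.
4. Set $w^{(j+1)}=\mathcal M_\ell w''$, where $\ell=\kappa\varepsilon_j$.

*Proof of Theorems 1.1 and 1.3.* We show by induction that $w^{(j)}$ has degree at most the current $r$ and that

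$$\|w^{(j)}-w_p\|_\sigma\le\varepsilon_j,\qquad\|w^{(j)}-w_p\|_\infty\le\rho.\tag{21}$$

The constants $C_1,\dots,C_4$ below do not depend on $\kappa$, $\Lambda$, $\varepsilon_0$, or $j$.

Assume (21). By (15), (16), and (20),

$$\|w'-w_p\|_\sigma\le(\theta+C_1\kappa)\varepsilon_j.$$

By Theorem 3.1 and (20), some $s\in S(N_j,r-1)$ satisfies $\|s-w_p\|_\sigma\le c_0\kappa\varepsilon_j$. Using this $s$ in (18), we see that both $\|w'-s\|_\sigma$ and $\|w''-w_p\|_\sigma$ are at most $(\theta+C_2\kappa)\varepsilon_j$. By (19), with some $C_3\ge C_2$,

$$\|w^{(j+1)}-w_p\|_\sigma\le(\theta+C_3\kappa)\varepsilon_j,\qquad\|w^{(j+1)}-w_p\|_\infty\le C_4(\varepsilon_j/\kappa)^{1/2}.$$

We fix the constants in the following order.

- Choose $\kappa$ so that $\theta+C_3\kappa\le\bar\theta$.
- Take $\rho$ and $\Lambda\ge\Lambda_0$ from Lemma 5.1.
- Choose $\varepsilon_0\le\rho$ so that $C_4(\varepsilon_0/\kappa)^{1/2}\le\rho$.
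- Choose a step function $w^{(0)}$ with $\|w^{(0)}-w_*\|_\infty\le\varepsilon_0/2$.
- Decrease $\delta$ so that Lemma 5.1 applies and, by (4), $\|w_p-w_*\|_\infty\le\varepsilon_0/2$.

Then (21) holds for $j=0$ and passes from $j$ to $j+1$. The degree of $w^{(j+1)}$ is at most $r$, and $r$ does not decrease with $j$. This completes the induction.

Since $\|w'-s\|_\sigma\le\varepsilon_j$, the first inequality in (18) shows that $w^{(j+1)}$ has at most $2(1+\kappa^{-2})N_j$ pieces. The $N_j$ are nondecreasing, and

$$N_j\le c\,\varepsilon_j^{-1/r}\ \text{ in the smooth case},\qquad N_j\le c\log^{k+1}(1/\varepsilon_j)\ \text{ in the analytic case}.$$

Together with Lemmas 5.1–5.4 and the properties of elementary operators, these estimates verify the bounds assumed at the start of the section. Hence cycle $j$ has size $N_j$ and makes at most $cN_jr^6$ evaluations.

To produce an output from $w^{(j)}$, compute $F$ once more. By (16), $\|F-\nabla H_p(w_p)\|\le c\varepsilon_j$. Keep the components $u$ and $\nu$ of $w^{(j)}$, and set

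$$x(t)=x^0+\int_0^tF_\psi,\qquad\psi(t)=\int_t^1F_x.$$

By (2), the resulting $w$ satisfies $\|w-w_p\|_{[2]}\le c\varepsilon_j$. We stop at the first $j$ for which this bound is at most $\varepsilon$.

In the smooth case, the bounds for the $N_j$ form a geometric sequence with sum at most $c\,\varepsilon^{-1/r}$. In the analytic case, there are at most $c\log(1/\varepsilon)$ cycles, each of cost at most $c\log^{k+a_1+3}(1/\varepsilon)$. This gives the asserted costs for the norm $\|\cdot\|_{[2]}$.

Finally, run the algorithm with accuracy $\varepsilon^{3/2}$, apply $\mathcal M_\varepsilon$ to $\dot x$, $\dot\psi$, $u$, and $\nu$, and recover $x$ and $\psi$ by integration. By (4) and (19), the error in $\|\cdot\|_{[\infty]}$ is at most $c\varepsilon$. Dividing $\varepsilon$ by a constant, we obtain the remaining assertions. □

## 6. The lower bound

We change the cost integrand in places that the algorithm has not examined.

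*Proof of Theorem 1.2.* Suppose that the algorithm makes $N-1$ evaluations when $p=p_*$. Some coordinate of $(x_*,u_*)$ ranges over an interval of length $a\in(0,1]$. Put $\eta=a/(4N)$. There are $2N$ disjoint open balls of radius $\eta$ centered on the curve $(x_*,u_*)$. At least $N$ of them, with centers $\xi_1,\dots,\xi_N$, contain no evaluation point.

Let $\chi$ be a smooth function of $(x,u)$ with compact support in the open unit ball, such that $\partial\chi/\partial u_1=1$ on the ball of radius $1/2$. Define $p=(f_*,g_*,\varphi)$ by

$$\varphi(\xi)=\varphi_*(\xi)+c_1\eta^{r+1}\sum_{j=1}^N\chi\bigl((\xi-\xi_j)/\eta\bigr).$$

For a small $c_1>0$ independent of $N$, we have $|p-p_*|_r\le\min\{\gamma,\delta\}$, so that $p\in\mathcal P_r(\gamma,\delta)$. The algorithm receives the same answers for $p$ and $p_*$ and returns the same output. Hence $\|w_p-w_*\|\le2\varepsilon$.

The curve $(x_*,u_*)$ spends a time of at least $\eta/(2\mu)$ within distance $\eta/2$ of each $\xi_j$. Since $\nabla_uH_*(w_*)=0$, it follows that $|\nabla_uH_p(w_*)|\ge c_1\eta^r$ on a set of measure at least $a/(8\mu)$. On the other hand, $\nabla_uH_p(w_p)=0$, so

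$$\|\nabla_uH_p(w_*)\|\le c\|w_*-w_p\|\le c\varepsilon.$$

Thus $\eta^r\le c\varepsilon$, and $N\ge c^{-1}\varepsilon^{-1/r}$. □

## 7. Remarks

Our starting point is the stability theory of Dontchev and Hager [11]. From it we take the existence and regularity of $w_p$, the surjectivity result used in Lemma 4.2, and the idea of combining a contraction in $L^2$ with Lipschitz continuity in time. The contraction in [11] solves a state constrained linear-quadratic problem at each step. In (14), that solution is replaced by one convex hull for each constraint.

For Euler's method with an arbitrary contact set, the error estimates of [12] are $O(h)$ in $L^2$ and $O(h^{2/3})$ in $L^\infty$. Bonnans and Festa [6] obtain first order in $L^\infty$ under additional hypotheses on the constrained arcs. For linear-quadratic problems, Hager [14] found that finite elements on a fixed grid are limited to order $3/2$, and that free grid points restore the full order when there are finitely many contact points. Shooting methods rely on a finite and nondegenerate arc structure; see [7].

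In [15], exponential convergence of collocation is observed for a state constrained example when mesh points are placed at the contact points, while the convergence theorem there concerns control constraints. Recent numerical approaches to junctions include [8] and [19]. We know of no earlier result that gives the optimal order of the total work for (1), or a bound polynomial in $\log(1/\varepsilon)$ that is uniform over analytic data with an unbounded number of junctions.

Finiteness of the set of junctions is proved in [13] for certain linear-quadratic problems with one constraint, and in [1] for geodesics around an analytic obstacle. Section 3 counts only the junctions that matter at a given accuracy, so it also applies when finiteness fails. The linear dependence on $r$ in Lemma 2.1 is what makes Theorem 1.3 possible. Inequality (7) is a perturbed form of the generalized Rolle theorem of Khovanskii and Yakovenko [16]. DeVore and Lucier [10] showed, for conservation laws, that solutions of low classical regularity can retain a high order of free-knot approximation.

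Several ingredients of the algorithm come from other subjects. The multiplier step in (14) is of Uzawa type [2], and $\Pi$ is a variant of the convex minorant formula for isotonic regression [4]. Linear-time convex hulls of curved arcs are treated in [17]. The alternation of a contraction with coarsening is due to Cohen, Dahmen, and DeVore [9], and nonexpansive compression is used for tensors in [3]. The moving average plays the role of the smoothing step in a Nash–Moser iteration. Section 6 uses the standard adversary argument of information-based complexity [18].

Our results are local, as convergence theorems for Newton's method are, and they do not address the search for a starting guess. They concern exact arithmetic, and no attempt has been made to obtain practical constants. Control constraints and state constraints of higher order are not covered. In the smooth case the order of complexity is determined in the norm $\|\cdot\|_{[2]}$. For $\|\cdot\|_{[\infty]}$, our results only place the exponent between $1/r$ and $3/(2r)$.
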